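\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\nv}{\operatorname{vert}}

\title{No short closed form for scheduling multiple divisible loads\\
on a daisy chain of three identical processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gallet, Robert, and Vivien showed that a linear program gives an optimal
schedule for $N$ divisible loads sent in a fixed order along a linear network,
once the numbers of installments are prescribed. They found no closed form for
the optimum. We prove that no short one exists, even with three identical
processors, identical links, and one installment per load. On this platform the
optimal makespan can have $2^{\Omega(N)}$ linear pieces as a function of a single
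communication volume. Every exact formula for it, built from the four arithmetic
operations, minima, maxima, and case distinctions, has size
$2^{\Omega(\sqrt N)}$. Computing the optimal makespan, or an optimal schedule, is
$\cP$-hard. Finally, we show that three is the threshold: for two processors of
any speeds and one installment per load, there is a formula of size
$N^{O(\log N)}$ and the problem is in $\NC$.

\medskip\noindent
\textbf{Keywords:} scheduling, divisible loads, linear networks, closed forms,
parametric complexity, $\cP$-completeness.
\end{abstract}

\section{Introduction}

Gallet, Robert, and Vivien~\cite{GRV,GRV2} studied the distribution of several
divisible loads along a chain of processors. They showed that the explicit
load-by-load strategies of~\cite{WVB} can be suboptimal, and they replaced them
with a linear program. Both of their papers end by noting that they found no
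closed-form expression for the optimal solutions. Such expressions are classical
for a single load~\cite{MG,BGMR}, so one may ask whether the linear program can be
improved into a formula.

In this note we show that it cannot, unless the formula has superpolynomial size.
We use one installment per load and a chain of three identical processors with
identical links. We first build a family of instances whose optimal schedules
follow a prescribed sequence of tent maps. Their optimal makespan can have
exponentially many linear pieces. It follows, with no complexity assumption, that
an exact formula made of arithmetic operations and comparisons has size
$2^{\Omega(\sqrt N)}$ for $N$ loads. The same instances can evaluate any Boolean
circuit, so the scheduling problem is $\cP$-hard. With two processors, by
contrast, we obtain a formula of size $N^{O(\log N)}$ and an $\NC$ algorithm, that
is, one running in polylogarithmic parallel time with polynomial work.

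The hardness results that we know for divisible loads are NP-hardness results on
star networks~\cite{DLG,YCDLL,DS}. They concern a discrete choice, such as an order
or a set of processors. In our setting all these choices are given and only the
fractions remain to be found. We know of no earlier lower bound for this task. For
general linear programs, exponentially many parametric pieces were obtained by
Murty~\cite{Murty}, and $\cP$-hardness by Dobkin, Lipton, and Reiss~\cite{DLR}.
These results do not apply directly here, because the platform is fixed and an
instance has only two numbers per load.

We borrow several ideas. Repeated folding is the mechanism behind the large
shadows of deformed cubes~\cite{GHOT}. Storing a circuit in the digits of one
number follows Karloff and Ruzzo~\cite{KR}. Deriving a depth bound from a count of
pieces follows Monta\~na and Pardo~\cite{MP} and Mulmuley~\cite{Mul}. Composing
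low-dimensional polyhedra in parallel goes back at least to~\cite{LMR}. The new
ingredients are the realization of a fold by four loads on three identical
processors, and a quadratic bound on the polyhedra that arise with two processors.

Section~\ref{sec:frame} fixes the model and defines closed forms.
Section~\ref{sec:example} presents the family of instances, from which
Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:two} treats two
processors. We discuss extensions and limits in Section~\ref{sec:ext} and conclude
in Section~\ref{sec:concl}. The proofs of the theorems are in the appendices.

\section{Problem and Notations}
\label{sec:frame}

We use the model of~\cite{GRV}. Processors $P_1,\dots,P_m$ form a chain and are
available at time $0$. A unit of work takes time $w_i$ on $P_i$, and a unit of data
takes time $z_i$ from $P_i$ to $P_{i+1}$. Initially $P_1$ holds $N$ loads, which
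are distributed in the order $1,\dots,N$, each in a single installment. Load $n$
has work $p_n=V_{comp}(n)>0$ and data volume $V_{comm}(n)>0$. Its \emph{ratio} is
$r_n=V_{comm}(n)/V_{comp}(n)$.

A processor keeps part of each message that it receives, and forwards the rest
before it receives the next message. It may start computing on its part as soon as
the message has arrived, and it may compute while it
communicates.\footnote{This is the verbal description of the constraints
in~\cite{GRV}. In the program printed there, constraint~(6) should be read with
link $i-1$ in place of link $i$.} A link carries one message at a time. We write
$T^*$ for the optimal makespan.

We call \emph{unit chain} the platform with $m=3$ and
$w_1=w_2=w_3=z_1=z_2=1$. Let $x_n$ and $y_n$ be the amounts of work of load $n$
given to $P_2$ and $P_3$, so that $x_n,y_n\ge0$ and $x_n+y_n\le p_n$. All
transfers involve $P_2$, hence they take place one after the other. When they are
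done as early as possible, load $n$ reaches $P_3$ at time
\[
t_n=\sum_{l\le n}r_l(x_l+2y_l),
\]
and it reaches $P_2$ at time $t_n-r_ny_n$. A processor can finish by time $T$
exactly when, for every $n$, its work on loads $n,\dots,N$ fits between the arrival
of load $n$ and $T$. The program of~\cite{GRV} thus amounts to minimizing $T$
subject to
\begin{align}
\textstyle\sum_{n}(p_n-x_n-y_n)&\le T, \label{c1}\\
\textstyle t_n-r_ny_n+\sum_{l\ge n}x_l&\le T \qquad(1\le n\le N), \label{c2}\\
\textstyle t_n+\sum_{l\ge n}y_l&\le T \qquad(1\le n\le N). \label{c3}
\end{align}

We now say what we mean by a closed form. A \emph{circuit} is an acyclic graph
whose sources are parameters of the instance or real constants. Its gates are the
binary operations $+,-,\times,\div,\min,\max$ and the selection ``if $A\ge0$ then
$B$ else $C$''. By convention, a division by zero returns $0$. The \emph{size} is
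the number of nodes and the \emph{depth} is the length of a longest path. A
\emph{formula} is a circuit that is a tree, i.e., an expression written out in
full. We allow a different circuit for each $N$.

For instance, take an expression made of these operations and of sums, products,
minima, and maxima over indices in $\{1,\dots,N\}$, nested a bounded number of
times. It expands into a formula of polynomial size and of depth $O(\log N)$.

\section{An illustrative example}
\label{sec:example}

\subsection{Presentation}

The example is a family of instances on the unit chain. Fix an integer $k\ge1$ and
let $\delta=1/(400k)$. The parameters are a number $u_0$ and slopes
$\sigma_1,\dots,\sigma_k\in[13,15]$. They define the sequence
\begin{equation}\label{tent}
u_j=\min\{\,u_{j-1},\ \sigma_j(15-u_{j-1})\,\}\qquad(1\le j\le k).
\end{equation}
The parameters are \emph{admissible} if $|u_j-14|\le\delta$ for $0\le j\le k$. Step
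$j$ is \emph{active} if $u_j<u_{j-1}$. We set $u_{-1}=18$, so that step $0$ is
always active.

We need the following constants, which depend only on $k$:
\[
g_j=12+\frac jk,\qquad f_{k+1}=0,\qquad f_k=1,\qquad
f_{j-1}=(51+150g_j)f_j\qquad(1\le j\le k),
\]
and $c_j=2f_j-f_{j+1}$ for $0\le j\le k$. The instance has $N=4k+3$ loads, in the
order
\[
S_0,X_0,F_0,\quad S_1,E_1,X_1,F_1,\quad\dots,\quad S_k,E_k,X_k,F_k.
\]
Their characteristics are in the left part of Table~\ref{tab:loads}. For admissible
parameters all ratios lie in $[1/2,195]$. Note that the instance can be written
down without computing $u_1,\dots,u_k$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|cc|cc|}
\hline
Load & Work $p_n$ & Ratio $r_n$ & Share $x_n$ of $P_2$ & Share $y_n$ of $P_3$\\
\hline
$S_0$ & $10f_0$ & $3$ & $x_*$ & $0$\\
$X_0$ & $3f_0$ & $u_0/6$ & $\theta_0$ & $0$\\
$S_j$ \ ($j\ge1$) & $49f_j$ & $1+2g_j$ & $25f_j+\sigma_j\theta_j/2$ & $24f_j-\sigma_j\theta_j/2$\\
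$E_j$ \ ($j\ge1$) & $f_j$ & $1+2g_j$ & $0$ & $f_j$\\
$X_j$ \ ($j\ge1$) & $3f_j$ & $\sigma_jg_j$ & $\theta_j$ & $0$\\
$F_j$ \ ($j\ge0$) & $f_j$ & $1/2$ & $0$ & $f_j$\\
\hline
\end{tabular}
\caption{The loads of the example, and an optimal schedule.}\label{tab:loads}
\end{table}

\subsection{Optimal schedule}

The recurrence~\eqref{tent}, read forwards, decides which of the loads $X_j$ are
shared with $P_2$. A second recurrence, read backwards, gives the amounts. Let
$\omega_k=c_k=2$ and
\begin{equation}\label{omega}
\omega_{j-1}=\begin{cases}
c_{j-1}-\sigma_j\omega_j&\text{if step $j$ is active,}\\
c_{j-1}+\omega_j&\text{otherwise.}
\end{cases}
\end{equation}
Let $\theta_j=\omega_j$ if step $j$ is active, and $\theta_j=0$ otherwise. The
schedule is in the right part of Table~\ref{tab:loads}. The amount $x_*$, given
by~\eqref{xstar} below, makes $P_1$ finish with the other two processors.

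\begin{theorem}\label{thm:sim}
For admissible parameters, the schedule of Table~\ref{tab:loads} is an optimal
single-installment schedule on the unit chain, and
\begin{equation}\label{value}
24\,T^*=210f_0+192\sum_{j=1}^kf_j+\sum_{j=0}^kc_ju_j .
\end{equation}
If $\sigma_k(15-u_{k-1})<u_{k-1}$, every optimal schedule gives two thirds of $X_k$
to $P_2$. If $\sigma_k(15-u_{k-1})>u_{k-1}$, every optimal schedule leaves all of
$X_k$ on $P_1$.
\end{theorem}

The proof, in Appendix~\ref{app:example}, exhibits a dual solution, which has the
following meaning. Before the $j$th group of loads, moving a unit of work from
$P_1$ to $P_2$ is worth $u_{j-1}$, not counting the transfer. Load $S_j$ is split
between $P_2$ and $P_3$, so these two processors must be equally attractive for it.
This sets the price of communication time to $(15-u_{j-1})/g_j$, which
\emph{decreases} with $u_{j-1}$. Sending a unit of $X_j$ then costs
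$\sigma_j(15-u_{j-1})$. If this is less than $u_{j-1}$, then $P_2$ is filled up and
its worth drops to that cost. This is the fold~\eqref{tent}. Load $F_j$ fills up
$P_3$, which lets the worth of $P_3$ adjust to the next group. Load $E_j$ provides
the slack needed for the split of $S_j$ to vary.

\subsection{Number of cases}

We can choose each slope so that the corresponding map covers its image twice. All
$2^k$ patterns of active steps then occur as $u_0$ varies. In the instance, $u_0$
affects only the data volume of the second load.

\begin{theorem}\label{thm:pieces}
For every $k\ge1$ there are $N=4k+3$ loads on the unit chain with the following
property. When $V_{comm}(2)$ ranges over a suitable interval and all other data are
fixed, the optimal single-installment makespan is a piecewise linear function with
$2^k$ distinct slopes.
\end{theorem}

This is also proved in Appendix~\ref{app:example}. In particular, a solution that
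lists cases, with one rational expression for each case, needs at least
$2^{(N-3)/4}$ of them.

\section{Lower bounds for three processors}
\label{sec:lower}

A formula may be much shorter than its list of cases, since it can nest its tests.
The next theorem limits what can be saved in this way. It also covers circuits,
which may reuse intermediate results.

\begin{theorem}\label{thm:formula}
Let $N=4k+3$ with $k\ge1$. Consider the optimal single-installment makespan on the
unit chain as a function of the $2N$ volumes. Every formula that computes it exactly
has size at least $2^{(\sqrt k-1)/2}$. Every circuit that computes it exactly has
depth at least $\sqrt{2k}-4$, whatever its size.
\end{theorem}

The proof counts the pieces that a formula or a circuit can produce along a line;
see Appendix~\ref{app:formula}. Theorem~\ref{thm:formula} says nothing about
algorithms that inspect the binary digits of their input. For these we have the
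following result.

\begin{theorem}\label{thm:P}
Consider single-installment schedules on the unit chain, with rational volumes
written in binary. Deciding whether some optimal schedule leaves a designated load
entirely on $P_1$ is $\cP$-complete under $\NC$ many-one reductions, even when all
ratios lie in $[1/2,195]$. Moreover, if an optimal schedule or the optimal makespan
can be computed in $\NC$, then $\cP=\NC$.
\end{theorem}

The reduction, in Appendix~\ref{app:P}, spends three folds, hence twelve loads, on
each gate of a Boolean circuit.

\section{Optimal solution for two processors}
\label{sec:two}

The example analyzed in~\cite{GRV} has two processors. The behavior described above
cannot occur on such a platform.

\begin{theorem}\label{thm:two}
For $m=2$, arbitrary $w_1,w_2,z_1>0$, and one installment per load, the optimal
makespan and an optimal schedule are computed by a circuit of polynomial size and
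depth $O(\log^2N)$. The optimal makespan therefore has a formula of size
$N^{O(\log N)}$. For rational data, both can be computed in $\NC$.
\end{theorem}

A group of consecutive loads interacts with the other loads through three numbers:
the backlog of $P_2$ before the group, its backlog after the group, and the work
that it receives from the group. We show in Appendix~\ref{app:two} that, for $n$
loads, the feasible triples form a polyhedron with at most $4n^2$ vertices. These
polyhedra can then be combined along a balanced binary tree.

\section{Possible extensions}
\label{sec:ext}

The condition $N=4k+3$ is only a convenience. We can put up to three loads of work
$f_0$ and ratio $3$ in front of $S_0$, and remove the same amount of work from
$S_0$. The new loads stay on $P_1$, and the computations of
Appendix~\ref{app:example} are unchanged. Hence Theorem~\ref{thm:formula} holds for
all $N\ge7$, with $k=\lfloor(N-3)/4\rfloor$.

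The bounds $2^{\Omega(\sqrt N)}$ on size and $\Omega(\sqrt N)$ on depth also hold
for heterogeneous chains of any length $m>3$. Append to the unit chain $m-3$
processors with $w_i=1/\eta$, and let $T^*_\eta$ be the new optimum. Each new
processor does at most $\eta T^*_\eta$ units of work. Giving this work back to $P_1$
lengthens no transfer, so
\[
T^*_\eta\le T^*\le\bigl(1+(m-3)\eta\bigr)T^*_\eta .
\]
Take the function of Theorem~\ref{thm:pieces}, and its second difference with a
small fixed step. This difference is zero at the middle of each piece and nonzero at
each breakpoint. For small $\eta$, we can therefore compare the squared second
difference of $T^*_\eta$ with a constant so as to get a $\{0,1\}$-valued function
with at least $2^k$ pieces. This costs a constant factor in formula size and an
additive constant in depth, and Lemma~\ref{lem:count} of
Appendix~\ref{app:formula} applies.

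Our lower bounds concern exact solutions. The volumes in the example have
polynomially many bits but spread over an exponential range, and we claim nothing
about approximating the makespan. Theorem~\ref{thm:formula} does not cover formulas
with roots, logarithms, or rounding. Theorem~\ref{thm:P} obtains the hardness of the
makespan by comparing two instances, and we do not know whether the single test
$T^*\le D$, for a given deadline $D$, is $\cP$-complete on the unit chain. Finally,
our bounds apply to any method that accepts arbitrary prescribed numbers of
installments, since one installment is a special case. We have not treated the
variant in which every load has at least two.

\section{Conclusion}
\label{sec:concl}

The linear program of~\cite{GRV} cannot be replaced by an exact formula of
polynomial size made of arithmetic operations and comparisons. Unless $\cP=\NC$, it
cannot be replaced by an $\NC$ algorithm either. Neither fact requires a
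heterogeneous platform, availability dates, or several installments: it is enough
to have three identical processors and loads of different sizes and ratios. With
two processors and one installment per load, a formula of quasi-polynomial size and
an $\NC$ algorithm both exist. Whether that formula can be made polynomial remains
open.

\appendix

\section{Analytical computations for the illustrative example}
\label{app:example}

We prove Theorem~\ref{thm:sim} in two steps: the schedule of
Table~\ref{tab:loads} is feasible, and it meets a lower bound. We then prove
Theorem~\ref{thm:pieces}.

\subsection{Feasibility}

We have $12<g_j\le13$, so $f_{j-1}\ge1851f_j$ and $\sum_{j\ge1}f_j\le f_0/1850$. By
backward induction,
\begin{equation}\label{ombound}
1.9f_j\le\omega_j\le2.1f_j\qquad(0\le j\le k).
\end{equation}
Indeed $\omega_k=2f_k$, and~\eqref{omega} gives
$|\omega_{j-1}-2f_{j-1}|\le f_j+15\cdot2.1f_j<0.1f_{j-1}$. In particular
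$0\le\theta_j<3f_j$, and $\sigma_j\theta_j/2<16f_j$ for $j\ge1$. Define $x_*$ by
\begin{equation}\label{xstar}
4x_*=11f_0-\Bigl(1+\frac{u_0}6\Bigr)\omega_0
-\sum_{j=1}^k\Bigl(23f_j+\theta_j-\frac{\sigma_j\theta_j}2\Bigr).
\end{equation}
The product $(1+u_0/6)\omega_0$ lies between $6.3f_0$ and $7.1f_0$, and the sum lies
between $0$ and $0.1f_0$. Hence $0<x_*<2f_0$. All shares in the table are therefore
nonnegative and satisfy $x_n+y_n\le p_n$.

Set $T=t_N+f_k$, and define the reserves of $P_2$ and $P_3$ after load $n$:
\[
a_n=T-t_n-\sum_{l>n}x_l,\qquad b_n=T-t_n-\sum_{l>n}y_l .
\]
Constraints~\eqref{c2} and~\eqref{c3} become $x_n\le a_n+r_ny_n$ and $y_n\le b_n$.
The reserves satisfy $a_N=b_N=f_k$ and
\begin{equation}\label{back}
a_{n-1}=a_n+r_n(x_n+2y_n)-x_n,\qquad b_{n-1}=b_n+r_n(x_n+2y_n)-y_n .
\end{equation}
We claim that they take the following values.
\[
\renewcommand{\arraystretch}{1.2}
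\begin{array}{|l|l|l|}
\hline
\text{Load }n&a_n&b_n\\
\hline
F_j\ (j\ge0)&\omega_j-f_j&f_j\\
X_j\ (j\ge0)&\omega_j&f_j\\
E_j\ (j\ge1)&\sigma_jg_j\theta_j+\omega_j-\theta_j&f_j+\sigma_jg_j\theta_j\\
S_j\ (j\ge1)&(2+4g_j)f_j+\sigma_jg_j\theta_j+\omega_j-\theta_j&(2+4g_j)f_j+\sigma_jg_j\theta_j\\
S_0&u_0\omega_0/6&f_0+u_0\omega_0/6\\
\hline
\end{array}
\]
The first line holds for $j=k$. Within a group, each line follows from that of the
next load by one application of~\eqref{back}. It remains to pass from $S_j$ to
$F_{j-1}$. The transfers of $S_j$ take time
$(1+2g_j)(73f_j-\sigma_j\theta_j/2)$. If $n$ is the index of $S_j$, then
\begin{align*}
b_{n-1}&=(2+4g_j)f_j+\sigma_jg_j\theta_j
+(1+2g_j)\Bigl(73f_j-\frac{\sigma_j\theta_j}2\Bigr)-24f_j+\frac{\sigma_j\theta_j}2\\
&=(51+150g_j)f_j=f_{j-1},\\
a_{n-1}-b_{n-1}&=a_n-b_n+y_n-x_n=\omega_j-(1+\sigma_j)\theta_j-f_j
=\omega_{j-1}-2f_{j-1},
\end{align*}
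where the last equality is~\eqref{omega}. This proves the claim.

Constraints~\eqref{c2} and~\eqref{c3} can now be read from the two tables. For $S_j$
with $j\ge1$, both reserves exceed $50f_j$, which is more than the whole load. For
$S_0$, we have $x_*<2f_0<u_0\omega_0/6$. For $E_j$, $X_j$, and $F_j$, the
inequalities $x_n\le a_n$ and $y_n\le b_n$ follow from $0\le\theta_j\le\omega_j$
and~\eqref{ombound}. Moreover, \eqref{c3} is tight at every $F_j$, and \eqref{c2} is
tight at $X_j$ whenever step $j$ is active.

Finally,
\[
T=t_1+b_1+\sum_{l>1}y_l
=3x_*+2f_0+\frac{u_0\omega_0}6+\sum_{j=1}^k\Bigl(26f_j-\frac{\sigma_j\theta_j}2\Bigr),
\]
while the work of $P_1$ is $13f_0-x_*-\omega_0+\sum_{j\ge1}(3f_j-\theta_j)$. These
two quantities are equal by~\eqref{xstar}. So \eqref{c1} holds and is tight.

\subsection{Optimality}

Let $\alpha_n,\beta_n\ge0$ satisfy $\sum_n(\alpha_n+\beta_n)=6$, and put
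\[
\rho_n=\sum_{l\ge n}(\alpha_l+\beta_l),\qquad
U_n=18-\sum_{l\le n}\alpha_l,\qquad V_n=18-\sum_{l\le n}\beta_l .
\]
Then $U_n+V_n=30+\rho_{n+1}$. Consider any schedule, with makespan $T$. Add up
constraint~\eqref{c1} with weight $18$, constraints~\eqref{c2} with weights
$\alpha_n$, and constraints~\eqref{c3} with weights $\beta_n$. With $W=\sum_np_n$,
we obtain
\begin{equation}\label{dual}
24\,T\ \ge\ 18W-\sum_n(G_nx_n+H_ny_n)\ \ge\ 18W-\sum_np_n\max\{0,G_n,H_n\},
\end{equation}
where
\[
G_n=U_n-r_n\rho_n,\qquad H_n=V_n-r_n(2\rho_n-\alpha_n).
\]
Call $0$, $G_n$, and $H_n$ the \emph{gains} of load $n$ on $P_1$, $P_2$, and $P_3$.
Equality holds throughout~\eqref{dual} if and only if:
\begin{itemize}
\item[(a)] every constraint with a positive weight is tight, and
\item[(b)] every load is processed only where its gain is maximal.
\end{itemize}

We now choose the weights. Let
\[
R_0=6,\qquad R_j=\frac{15-u_{j-1}}{g_j}\quad(1\le j\le k),\qquad R_{k+1}=0 .
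\]
For $0\le j\le k$, give load $X_j$ the weight $\alpha=u_{j-1}-u_j\ge0$, and give
load $F_j$ the weight $\beta=R_j-R_{j+1}-(u_{j-1}-u_j)$. All other weights are zero.
The weights sum to $6$, and the weight of each $F_j$ is positive:
\begin{itemize}
\item for $j=0$, it equals $u_0-12-R_1>1$;
\item for $1\le j<k$, it is at least
$\frac{1-\delta}{g_j}-\frac{1+\delta}{g_{j+1}}-2\delta\ge\frac1{169k}-\frac{13\delta}6>0$;
\item for $j=k$, it is at least $\frac{1-\delta}{13}-2\delta>0$.
\end{itemize}
By the previous subsection, our schedule satisfies~(a).

To check~(b), note that $\rho_n=R_j$ and $V_n=30+R_j-u_{j-1}$ for the loads $S_j$,
$E_j$, and $X_j$. Also $U_n=u_{j-1}$ for $S_j$ and $E_j$, while $U_n=u_j$ for $X_j$
and $F_j$. There are five cases.
\begin{enumerate}
\item \emph{Load $S_0$.} We have $G_n=0$ and $H_n=-18$. The schedule uses $P_1$ and
$P_2$.
\item \emph{Load $X_0$.} We have $G_n=0$, and $H_n=18-u_0(u_0-6)/6<0$ because
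$u_0>13.99$. The schedule uses $P_1$ and $P_2$.
\item \emph{Loads $S_j$ and $E_j$, $j\ge1$.} Here $r_n\rho_n=R_j+30-2u_{j-1}$, so
$G_n=H_n=3u_{j-1}-30-R_j>0$. The schedule uses only $P_2$ and $P_3$.
\item \emph{Load $X_j$, $j\ge1$.} We have $G_n=u_j-\sigma_j(15-u_{j-1})\le0$, with
equality if step $j$ is active. Furthermore,
\[
H_n=(30+R_j-u_{j-1})-2\sigma_j(15-u_{j-1})+\sigma_jg_j(u_{j-1}-u_j)<17-25+1<0 .
\]
The schedule uses $P_1$, and it uses $P_2$ only if step $j$ is active.
\item \emph{Load $F_j$, $j\ge0$.} Here $\rho_n=R_j-u_{j-1}+u_j\le2.01$. We have
$G_n=u_j-\rho_n/2>0$ and $H_n=30+R_{j+1}-u_j-\rho_n$, so
$H_n-G_n\ge30-2u_j-\rho_n/2>0$. The schedule uses only $P_3$.
\end{enumerate}
Thus~(b) holds and the schedule is optimal. Its makespan satisfies
\[
24\,T^*=18W-\sum_{j=1}^k50f_j(3u_{j-1}-30-R_j)
-\sum_{j=0}^kf_j(30+R_{j+1}-R_j+u_{j-1}-2u_j).
\]
For $1\le j\le k$, the coefficient of $R_j$ is $51f_j-f_{j-1}=-150g_jf_j$, so $R_j$
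contributes $-150f_j(15-u_{j-1})$. Substituting $W=14f_0+54\sum_{j\ge1}f_j$,
$R_0=6$, and $u_{-1}=18$ gives~\eqref{value}.

Since the bound~\eqref{dual} is attained, every optimal schedule satisfies~(a)
and~(b). It therefore gives all of $F_k$, and none of $X_k$, to $P_3$. If
$\sigma_k(15-u_{k-1})>u_{k-1}$, the gain of $X_k$ on $P_2$ is negative too, and
$X_k$ stays on $P_1$. If $\sigma_k(15-u_{k-1})<u_{k-1}$, then \eqref{c2} is tight at
$X_k$ and \eqref{c3} is tight at $F_k$. This reads
$t_{N-1}+x_{N-1}=T^*=t_{N-1}+2$, so $x_{N-1}=2$, whereas $p_{N-1}=3$.
Theorem~\ref{thm:sim} is proved. \qed

\subsection{Counting the slopes}

Let $\delta_0=\delta$ and, for $1\le j\le k$,
\[
\sigma_j=\frac{14}{1-\delta_{j-1}},\qquad
\delta_j=\frac{14\,\delta_{j-1}}{15-\delta_{j-1}} .
\]
Then $0<\delta_j<\delta_{j-1}$ and $\sigma_j\in[13,15]$. Let $J_j=(14,14+\delta_j)$.
The two arguments of the minimum in~\eqref{tent} coincide at $14+\delta_j$, and the
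second one equals $14$ at $14+\delta_{j-1}$. So step $j$ is inactive on $J_j$, where
it is the identity. It is active on $(14+\delta_j,14+\delta_{j-1})$, which it maps
affinely onto $J_j$.

It follows that every $u_0\in J_0$ gives admissible parameters. By induction, $J_0$
consists, up to finitely many points, of $2^k$ open intervals, one for each pattern
of active steps. On such an interval, the derivative of $\sum_{i\ge j}c_iu_i$ with
respect to $u_j$ obeys the recurrence~\eqref{omega}, so it equals $\omega_j$. By
\eqref{value}, the slope of $T^*$ with respect to $u_0$ is $\omega_0/24$.

Take two patterns, and let $j$ be the first step at which they differ. Since
$\omega_j>0$ in both, one has $\omega_{j-1}<c_{j-1}$ and the other has
$\omega_{j-1}>c_{j-1}$. In both patterns, $\omega_0$ is obtained from
$\omega_{j-1}$ by the same injective affine map. The $2^k$ slopes are therefore
distinct. As $V_{comm}(2)=f_0u_0/2$, Theorem~\ref{thm:pieces} follows. \qed

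\section{Proof of Theorem~\ref{thm:formula}}
\label{app:formula}

A function of one real variable has \emph{at most $L$ pieces} if removing at most
$L-1$ points leaves intervals on each of which it is a rational function without
poles. The \emph{degree} of a rational function is the larger of the degrees of its
numerator and denominator. The function of Theorem~\ref{thm:pieces} needs at least
$2^k$ pieces, because a rational function that is affine on an interval is affine
everywhere.

\begin{lemma}\label{lem:count}
Fix all inputs of a circuit but one. If the circuit has depth $d$, the resulting
function has at most $2^{d(d+7)/2}$ pieces. If it is a formula of size $s$, the
function has at most $(5s^4)^{\log_2s}$ pieces.
\end{lemma}

\begin{proof}
The \emph{test} of a gate is the divisor for a division, the difference of the
arguments for $\min$ and $\max$, and the first argument for a selection. Other gates
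have no test. Suppose that on an interval the arguments of a gate are rational and
its test has constant sign (positive, negative, or zero). Then the output is
rational on this interval. The degrees of the output and of the test are at most the
sum of the degrees of two of the arguments.

\emph{Circuits.} We show by induction that a node of depth at most $d$ has at most
$L_d=2^{d(d+7)/2}$ pieces, each of degree at most $2^d$. This is clear for $d=0$. For
a gate of depth $d$, the pieces of its arguments have a common refinement into at
most $3L_{d-1}$ intervals. On each of them the test is identically zero or has at
most $2^d$ zeros. Cutting at these zeros leaves at most
$3(2^d+1)L_{d-1}\le2^{d+3}L_{d-1}=L_d$ intervals.

\emph{Formulas.} Let $L(s)$ be the largest number of pieces needed by a formula of
size at most $s$. The pieces of any subformula have degree at most its size. Walk
down from the root, always entering a largest subformula, until a leaf is reached.
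At most $s$ subformulas hang off this path, each of size at most $s/2$. Their pieces
have a common refinement into at most $sL(\lfloor s/2\rfloor)$ intervals. Fix one of
these intervals.

Going up the path, we attach to each node a list of candidate rational functions.
The leaf has one candidate. An arithmetic gate has one candidate for each candidate
of the node below, obtained by applying its operation. Any other gate outputs one of
its arguments, so it keeps the candidates of the node below and adds the at most two
functions of its other arguments. Every list thus has at most $2s$ members.

The test of a gate on the path is determined by a candidate of the node below. So
there are at most $2s^2$ possible tests along the path, each of degree at most $s$.
Cut the interval at the zeros and poles of those that are not identically zero, which
makes at most $4s^3$ cuts. On each resulting interval, by induction along the path,
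every node coincides with a single candidate. Hence
$L(s)\le5s^4L(\lfloor s/2\rfloor)$. Since $L(1)=1$, the bound follows.
\end{proof}

Apply the lemma with the variable $V_{comm}(2)$ and the data of
Theorem~\ref{thm:pieces}. For a circuit we get $k\le d(d+7)/2<(d+4)^2/2$. For a
formula we get $k\le\log_2s\,(4\log_2s+3)<(2\log_2s+1)^2$. These are the two bounds
of Theorem~\ref{thm:formula}. \qed

\section{Proof of Theorem~\ref{thm:P}}
\label{app:P}

The decision problem is in $\cP$: we solve the linear program with and without the
constraint $x_n=y_n=0$, and compare the two values.

For hardness we start from the NOR circuit value problem, which is
$\cP$-complete~\cite{GHR}. An instance has gates $1,\dots,q$. Each gate has two
inputs, which are Boolean constants or earlier gates, and it is true exactly when
both inputs are false. The question is whether gate $q$ is true. Let $k=3q$. We first
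evaluate the circuit with $k$ maps of the form $\xi\mapsto\min\{\xi,e-14\xi\}$, and
we then turn these maps into admissible parameters.

\paragraph{Encoding.}
Let $B=10^4$, $h_i=(14/B)^i$, $\kappa_1=0$, and $\kappa_{i+1}=\kappa_i-2h_i$. For
$l\ge i$, count the true inputs of gate $l$ that are constants or gates of index less
than $i$. Let $d_{i,l}\in\{-1,0,1\}$ be this count minus one. Gate $i$ is true if and
only if $d_{i,i}=-1$. The state before gate $i$ is the number
\[
\Xi_i=\kappa_i+h_i\sum_{l=i}^qd_{i,l}(-B)^{i-l}\qquad(1\le i\le q+1).
\]
Let $\nu_{i,l}\in\{0,1,2\}$ be the number of inputs of gate $l$ that are wired to
gate $i$, and put
\[
\lambda_{i,-1}=h_{i+1}\sum_{l>i}\nu_{i,l}(-B)^{i+1-l},\qquad
\lambda_{i,0}=\lambda_{i,1}=0 .
\]
Then $|\lambda_{i,D}|\le28h_i/(B-1)\le h_i/100$. Gate $i$ is represented by three
maps, for $D=1,0,-1$ in this order, with
$e=15\kappa_i+(14D-2)h_i+\lambda_{i,D}$. For this value of $e$,
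\begin{equation}\label{second}
e-14\xi=\kappa_{i+1}+\lambda_{i,D}-14(\xi-\kappa_i-Dh_i).
\end{equation}

We claim that these three maps send $\Xi_i$ to $\Xi_{i+1}$. Write $d=d_{i,i}$ and
$\Xi_i=\kappa_i+dh_i+\eta$, where $|\eta|\le h_i/(B-1)\le h_i/100$. Since
$-14h_i=-Bh_{i+1}$, the definitions give
\[
\Xi_{i+1}=\kappa_{i+1}+\lambda_{i,d}-14\eta\le\kappa_i-1.85h_i .
\]
There are two cases.
\begin{enumerate}
\item If $D=d$ and $\xi=\Xi_i$, then~\eqref{second} equals $\Xi_{i+1}$. Since
$\Xi_i\ge\kappa_i-1.01h_i$, this is at most $\xi-h_i/2$, and the map returns
$\Xi_{i+1}$.
\item If $\xi\le\kappa_i+(D-0.85)h_i$, then~\eqref{second} is at least
$\kappa_i+9h_i\ge\xi+h_i/2$, and the map returns $\xi$. This applies to $\xi=\Xi_i$
when $D>d$, and to $\xi=\Xi_{i+1}$ when $D<d$.
\end{enumerate}
The claim follows. Let $e_1,\dots,e_k$ be the constants of all the maps, in order,
and set $\xi_0=\Xi_1$ and $\xi_j=\min\{\xi_{j-1},e_j-14\xi_{j-1}\}$. In every one of
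these minima the two arguments differ by at least $h_q/2$. The last minimum takes its
second argument if and only if gate $q$ is true. As $h_i\le0.0014$ and
$|\kappa_i|<0.003$, we also have $|e_j|\le1$ and $|\xi_j|\le1$.

\paragraph{From maps to loads.}
Let $\varepsilon=10^{-8q}$, $u_0=14+\varepsilon\xi_0$, and
$\sigma_j=14+\varepsilon e_j$. With $u_j=14+\varepsilon\xi'_j$, the
recurrence~\eqref{tent} becomes
\[
\xi'_0=\xi_0,\qquad \xi'_j=\min\{\xi'_{j-1},\ e_j-\sigma_j\xi'_{j-1}\}.
\]
Each argument of this minimum is within $15|\xi'_{j-1}-\xi_{j-1}|+\varepsilon$ of the
corresponding argument for $\xi_j$. By induction, all these errors are less than
$15^k\varepsilon=(3375\cdot10^{-8})^q\le h_q/40$. The two sequences therefore make
the same choices, with strict inequalities. Moreover
$|u_j-14|\le2\varepsilon\le\delta$, so the parameters are admissible.

By Theorem~\ref{thm:sim}, some optimal schedule leaves $X_k$ on $P_1$ if and only if
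gate $q$ is false, and in that case all optimal schedules do. The numbers $\xi_0$,
$e_j$, and $f_j$ are explicit sums and products of polynomially many short
rationals, read off from the wiring and the constants of the circuit. So the instance
can be built in $\NC$. Since $\cP$ is closed under complement, the decision problem
is $\cP$-complete. The value of the circuit can also be read from any optimal
schedule.

For the makespan, build a second instance by replacing $\sigma_k$ with $15$. Its last
step is inactive, because $15(1-\delta)>14+\delta$, and its parameters are
admissible. By~\eqref{value}, its optimal makespan exceeds that of the first instance
by $c_k(u_{k-1}-u_k)/24$. This is positive if and only if gate $q$ is true. Two
makespan computations thus give the value of the circuit. \qed

\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

Let $x_n\in[0,p_n]$ be the work of load $n$ given to $P_2$. Write $w=w_2$,
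$\zeta_n=z_1r_n$, $W=\sum_np_n$, and $Y=\sum_nx_n$. As in Section~\ref{sec:frame},
these shares can be completed by time $T$ if and only if $w_1(W-Y)\le T$ and
\[
\sum_{l\le n}\zeta_lx_l+w\sum_{l\ge n}x_l\le T\qquad(1\le n\le N).
\]
With $s_0=T-wY$, the conditions on load $n$ can be written as
\begin{equation}\label{step}
s_n=s_{n-1}+(w-\zeta_n)x_n,\qquad0\le x_n\le p_n,\qquad\zeta_nx_n\le s_{n-1}.
\end{equation}
The last inequality is equivalent to $wx_n\le s_n$.

For $i<j$, let $\Pi(i,j)$ be the set of triples $(s_i,s_j,\sum_{i<n\le j}x_n)$ allowed
by~\eqref{step} for $i<n\le j$. Let $\Pi(i,i)$ be the ray
$\Gamma=\{(s,s,0):s\ge0\}$. Each $\Pi(i,j)$ is a polyhedron with recession cone
$\Gamma$, so it is the sum of $\Gamma$ and the convex hull of its vertices. We have
\begin{equation}\label{final}
T^*=\min_{v\in\Pi(0,N)}\max\{\,w_1(W-v_3),\ v_1+wv_3\,\}.
\end{equation}

\paragraph{Counting vertices.}
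Let $\nv(\Pi)$ denote the number of vertices of a polyhedron $\Pi$, and let $\Pi/d$
denote its projection along a vector $d$.

\begin{lemma}\label{lem:extrude}
Let $\ell$ be a linear form that is nonnegative on a polyhedron $\Pi$. Let $p>0$, and
let $d\ne0$ satisfy $\ell(d)>-1$. Put $h(v)=\min\{p,\ell(v)\}$ and
$\Pi'=\{v+xd:v\in\Pi,\ 0\le x\le h(v)\}$. Then
\[
\nv(\Pi')\le\nv(\Pi)+\nv(\Pi\cap\{\ell=p\})+\nv(\Pi/d).
\]
\end{lemma}

\begin{proof}
Let $v+xd$ be a vertex of $\Pi'$. Then $x=0$ or $x=h(v)$. If $x=0$, then $v$ is a
vertex of $\Pi$, because $\Pi\subseteq\Pi'$. Suppose that $x=h(v)$. The map
$v\mapsto v+h(v)d$ is affine and injective on each of $\Pi\cap\{\ell\le p\}$ and
$\Pi\cap\{\ell\ge p\}$, because $\ell(d)\neq-1$. So $v$ is a vertex of one of these
two sets, hence a vertex of $\Pi$ or of $\Pi\cap\{\ell=p\}$.

It remains to count the vertices $v$ of $\Pi$ for which $v$ and $v+h(v)d$ are two
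distinct vertices of $\Pi'$. For such a $v$, suppose that $v+td\in\Pi$ with $t\ne0$.
If $t<0$, then $v$ lies strictly between $v+td$ and $v+h(v)d$. If $t>0$, then
$t+h(v+td)>h(v)$, because $\ell(d)>-1$. So $v+h(v)d$ lies strictly between $v$ and
the point $v+(t+h(v+td))d$ of $\Pi'$. Both cases are impossible.

Thus $v$ is the only point of $\Pi$ above its projection. If this projection were the
midpoint of two distinct points of $\Pi/d$, then $v$ would be the midpoint of any two
preimages of these points. So the projection is a vertex of $\Pi/d$, and different
points $v$ give different vertices.
\end{proof}

Adding a load at either end of a group is an operation of this kind.
\begin{itemize}
\item We pass from $\Pi(i,j-1)$ to $\Pi(i,j)$ with $p=p_j$, $\ell(v)=v_2/\zeta_j$,
and $d=(0,w-\zeta_j,1)$.
\item We pass from $\Pi(i,j)$ to $\Pi(i-1,j)$ with $p=p_i$, $\ell(v)=v_1/w$, and
$d=(\zeta_i-w,0,1)$.
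\end{itemize}
In both cases $\ell(d)>-1$. To apply the lemma to the first operation, we must study
two planar sets: the section of $\Pi(i,j-1)$ by $v_2=\zeta_jp_j$, and its projection
along $(0,w-\zeta_j,1)$.

The second operation does not change $v_2$, and its form $\ell$ depends only on
$v_1$. It therefore commutes with this section and with this projection. So each of
the two planar sets is obtained by $j-1-i$ planar operations from the corresponding
set for $\Pi(j-1,j-1)$, which has one vertex. In the plane, the last two terms in
Lemma~\ref{lem:extrude} count vertices of sets of dimension at most one, so an
operation adds at most four vertices. (If the direction projects to zero, the set
does not change.) Hence
\[
\nv(\Pi(i,j))\le\nv(\Pi(i,j-1))+2\bigl(1+4(j-1-i)\bigr).
\]
For $n=j-i\ge1$, summing gives $\nv(\Pi(i,j))\le1+2n+4n(n-1)\le4n^2$.

\paragraph{Merging two groups.}
We represent each polyhedron by the list of its vertices, in an array of $4N^2$
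slots. The vertices of $\Pi(n-1,n)$ are $(0,0,0)$ and $(\zeta_np_n,wp_n,p_n)$. For
$i<j<l$, the polyhedron $\Pi(i,l)$ is the image of
\[
\bigl(\Pi(i,j)\times\Pi(j,l)\bigr)\cap\{v_2=v'_1\}
\qquad\text{under}\qquad(v,v')\mapsto(v_1,\ v'_2,\ v_3+v'_3).
\]
Each vertex of $\Pi(i,l)$ is the image of a vertex of this hyperplane section. The
latter is a vertex of the product, or the point where an edge of the product crosses
the hyperplane. An edge of the product is a vertex of one factor times an edge of the
other. An edge of a factor joins two vertices, or is a translate of $\Gamma$ starting
at a vertex.

By trying all these segments and rays, we obtain $O(N^6)$ points of $\Pi(i,l)$ that
include all its vertices. Each point costs a constant number of gates. We then remove
duplicates. By Carath\'eodory's theorem, a remaining point fails to be a vertex
exactly when it lies in the sum of $\Gamma$ and the convex hull of at most four other
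remaining points. For each choice of these points, this is a linear feasibility
problem of constant size, which Fourier--Motzkin elimination decides with a constant
number of gates. We run all these tests in parallel, rank the surviving points by
prefix sums, and copy them into a new array. A merge thus has polynomial size and
depth $O(\log N)$.

A balanced tree of merges gives $\Pi(0,N)$ in depth $O(\log^2N)$. The minimum
in~\eqref{final} is attained at a vertex, or where an edge crosses the plane on which
the two terms are equal. One more enumeration finds it. To obtain a schedule, we store
with each point a vector of shares that realizes it, and we apply the same convex
combinations to these vectors. Moving along $\Gamma$ does not change the shares.

Unfolding the circuit gives a formula of size $3^{O(\log^2N)}=N^{O(\log N)}$. For
rational data, we store the numbers as unreduced fractions. Each number produced by a
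merge results from a constant number of arithmetic operations on numbers of the
previous level. Bit lengths thus grow by a constant factor at each of the $O(\log N)$
levels, and they remain polynomial. The construction is uniform in $N$, so it gives an
$\NC$ algorithm. \qed

\end{document}
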